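# OPTIMAL MAXIMUM LIKELIHOOD RATIO TESTS AND THE PRICE OF THE WILKS PHENOMENON

Claude

*Autonomous unpublished manuscript*

Fan, Zhang and Zhang showed that the maximum likelihood ratio test over a Sobolev ball misses the optimal rate, and repaired it with a tunable smoothing parameter. We show that in the Gaussian white noise model optimality is possible without tuning. We construct a fixed compact convex set, of smoothness 1/2, over which the ordinary maximum likelihood ratio test is minimax rate optimal. The test over a second fixed set attains Spokoiny's adaptive rate on every Sobolev ball of smoothness $k>1/4$, and the test over a third attains the exact adaptive constant. For the plain Besov ball $B^{1/2}_{2,1}$ the test adapts up to a logarithmic factor. With a nuisance function whose norm stays below the radius of that ball, it also has the Wilks property, with $(2/5)\log_2 n$ degrees of freedom.

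Two lower bounds for the simple null hypothesis explain the form of these examples. A likelihood ratio over convex sieves that obeys the Wilks law with $b_n$ degrees of freedom is rate optimal at smoothness $k$ only if $b_n\asymp n^{2/(4k+1)}$. Over a fixed convex set that contains a Sobolev ball, and on which the likelihood is continuous at the null, the test has the optimal exponent for at most one $k$.

*Key words and phrases.* Adaptive testing, Besov ball, Gaussian white noise model, maximum likelihood ratio, minimax rate, Wilks phenomenon.

## 1. Introduction.

**1.1. *Background.*** Consider the Gaussian white noise model in sequence form,

$$Y_i=\theta_i+n^{-1/2}\varepsilon_i,\qquad \varepsilon_i\sim_{\rm i.i.d.}N(0,1),\qquad i=1,2,\dots,\tag{1.1}$$

with $\theta\in\ell_2$, and the hypothesis $H_0:\theta=0$. For a convex parameter space $\Theta\subset\ell_2$ containing 0, the maximum likelihood ratio statistic is

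$$\lambda_n=\sup_{\vartheta\in\Theta}\,n\{\langle Y,\vartheta\rangle-\|\vartheta\|^2/2\}.\tag{1.2}$$

Let $\mathcal F_k(C)=\{\theta:\sum i^{2k}\theta_i^2\le C\}$ and $\mathcal F_k=\mathcal F_k(1)$. The optimal rate of testing on $\mathcal F_k$ is $n^{-2k/(4k+1)}$ [Ingster (1993)]. When $k$ is unknown it becomes

$$\delta_n=n^{-2k/(4k+1)}(\log\log n)^{k/(4k+1)}$$

[Spokoiny (1996)].

Fan, Zhang and Zhang (2001), henceforth FZZ, proved that (1.2) with $\Theta=\mathcal F_k$ misses the optimal rate by a power of $n$. The constraint dictates a smoothing parameter that suits estimation but not testing. They concluded that nonparametric maximum likelihood ratio tests cannot be optimal, and made two modifications. They freed the smoothing parameter to reach Ingster's rate, and maximized a standardized statistic over a smoothing parameter to reach $\delta_n$.

We ask whether these modifications are necessary. The answer depends on the parameter space.

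**1.2. *Critical parameter spaces.*** Let $\theta_{[j]}=(\theta_i:2^j\le i<2^{j+1})$ for $j\ge0$. For $R>0$ and positive weights $w_j\sim2^{j/2}$, put

$$\Theta(w)=\{\theta:\|\theta\|_w\le R\},\qquad \|\theta\|_w=\sum_{j\ge0}w_j\|\theta_{[j]}\|.\tag{1.3}$$

This is a ball of the Besov space $B^{1/2}_{2,1}$. It is compact, convex and symmetric, and it does not depend on $n$. For $k>1/2$ it contains $\mathcal F_k(C)$ as soon as $R^2\ge C\sum_j w_j^22^{-2jk}$.

The noise in block $j$ has norm close to $w_j/\sqrt n$. Any unused part of the radius can therefore be spent on a remote block, where it earns $\sqrt n$ units of log-likelihood per unit of radius at almost no quadratic cost. Consequently a block is fitted only when it rises above the noise level. The constraint thus produces a threshold of the correct size, whatever the smoothness of the signal.

We show that suitable second-order terms in $w_j$ make the test based on (1.2) minimax rate optimal over $\Theta(w)$ itself, or adaptively optimal over all $\mathcal F_k(C)$ with $k>1/4$. An equivalent norm gives the exact adaptive constant. The theorem of FZZ on Sobolev balls therefore does not extend to all compact convex parameter spaces.

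**1.3. *Wilks phenomenon.*** Following FZZ, for a constant $r>0$ and a sequence $b_n\to\infty$ we write

$$r\lambda_n\overset a\sim\chi^2_{b_n}\tag{1.4}$$

if $(2b_n)^{-1/2}(r\lambda_n-b_n)\to N(0,1)$ in law under $H_0$.

In our examples $\lambda_n$ contains the deterministic term $R\sqrt n$, and (1.4) fails. When the null hypothesis involves a nuisance function that shares the constraint, this term cancels. For $w_j=2^{j/2}$ we then obtain (1.4) with $r=16/5$ and $b_n=(2/5)\log_2n$, provided the norm of the nuisance function stays below $R$. This law depends on neither the nuisance function nor $R$.

**1.4. *Lower bounds.*** FZZ obtain the Wilks law with one statistic and adaptivity with another. We show that no likelihood ratio over convex sieves has both properties for the simple null hypothesis. If (1.4) holds with $b_n\le n$, the rate on $\mathcal F_k$ is no faster than

$$\bar\rho_n(k)=\max\big\{(b_n^{1/2}/n)^{1/2},\ (nb_n^{1/2})^{-k/(2k+1)}\big\}.\tag{1.5}$$

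One sieve attains this bound for all $k$, up to a logarithmic factor. We also show that the test over a fixed convex set containing a Sobolev ball can adapt only if the likelihood is discontinuous at the null.

**1.5. *Related literature.*** Wei, Wainwright and Guntuboyina (2019) studied likelihood ratio tests over convex cones in finite dimensions and found both optimal and suboptimal cases. Han, Sen and Shen (2022) obtained normal approximations and power formulae for general convex sets. Parts (b) and (c) of Lemma 6.3 are versions of their arguments. Part (a) uses a Hermite expansion, as in the variance inequalities of Houdré and Kagan (1995).

The exact constant for testing on ellipsoids, and the weights that attain it, are due to Ermakov (1990). Its adaptive form is due to Ingster and Suslina (2003); see also Ji and Nussbaum (2012). Adaptive tests such as those of Fan (1996) and Spokoiny (1996) are built by combining statistics across resolution levels. Blockwise shrinkage is a standard route to adaptive estimation [Donoho and Johnstone (1995), Cavalier and Tsybakov (2001)], and (1.3) is a group lasso constraint [Yuan and Lin (2006)]. We do not claim these rates, constants or shrinkage rules. Our contribution is that they arise from maximizing the likelihood over one fixed set, together with the lower bounds.

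Compact sets on which a Gaussian process is bounded but discontinuous go back to Dudley (1967) and Itô and Nisio (1968). In interpolating regression, many weak directions are known to act as a ridge penalty [Bartlett, Long, Lugosi and Tsigler (2020), Zhou, Sutherland and Srebro (2020)]. The remote blocks play a similar role here. Kur and Rakhlin (2021) showed that least squares in random design can beat the global complexity of a class only if small neighborhoods are nearly as rich as the whole class. Theorem 8 is a statement in the same spirit for testing.

**1.6. *Outline of the paper.*** Section 2 presents the examples and Section 3 adds a nuisance function. Section 4 gives the lower bounds. Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2. Maximum likelihood ratio tests for critical Besov classes.

For a general $\Theta$, the supremum in (1.2) is taken over a countable dense subset; any two choices agree almost surely. For $\Theta(w)$ no convention is needed, since almost surely $\sum_j\langle Y_{[j]},\vartheta_{[j]}\rangle$ converges absolutely for all $\vartheta\in\Theta(w)$.

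Fix $\alpha\in(0,1)$. The maximum likelihood ratio test (MLRT) rejects when $\lambda_n>q_n$, where $q_n$ is the upper $\alpha$ quantile of $\lambda_n$ under $H_0$. For any test, write

$$\beta_n(\mathcal F,\rho)=\inf\{P_\theta(\text{reject}):\theta\in\mathcal F,\ \|\theta\|\ge\rho\}.$$

The test *attains the rate* $\rho_n$ on $\mathcal F$ if $\beta_n(\mathcal F,c_n\rho_n)\to1$ for every $c_n\to\infty$. Throughout, $R>0$ is arbitrary and fixed.

**2.1. *A test that is optimal over its own parameter space.***

**THEOREM 1.** *Let $\Theta=\Theta(w)$ with $w_j=2^{j/2}-2^{j/4}/2$.*

(i) *The maximum likelihood estimator exists almost surely. Under $H_0$, $(\lambda_n-\mu_n)/\sigma_n\to N(0,1)$ in law, for some constants $\mu_n$ and $\sigma_n\asymp n^{1/6}$.*

(ii) *The MLRT attains the rate $n^{-1/3}$ on $\Theta(w)$.*

(iii) *If $\rho_n=o(n^{-1/3})$, every sequence of level $\alpha$ tests has $\limsup\beta_n(\Theta(w),\rho_n)\le\alpha$.*

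REMARK 2.1. The result does not depend on observing infinitely many coefficients. The lower bound on $\lambda_n$ in the proof uses only the first $O(n^{2/3})$ of them. Hence the limit law and the rate are unchanged if the likelihood is maximized over the first $n$ coordinates only.

**2.2. *Adaptive minimaxity.*** The ordinary Besov ball already gives a nearly adaptive test.

**THEOREM 2.** *Let $\Theta=\Theta(w)$ with $w_j=2^{j/2}$. Under $H_0$,*

$$\tfrac{16}{5}(\lambda_n-R\sqrt n)\overset a\sim\chi^2_{b_n},\qquad b_n=\tfrac25\log_2n.$$

*For every $k>1/4$ and $C>0$, the MLRT attains the rate $n^{-2k/(4k+1)}(\log n)^{k/(8k+2)}$ on $\mathcal F_k(C)$.*

A slight increase of the weights removes the remaining loss.

**THEOREM 3.** *Let $\Theta=\Theta(w)$ with $w_j=2^{j/2}+\{\log(j+1)\}^{1/2}$. Under $H_0$, $\lambda_n-R\sqrt n$ converges in law to the finite random variable*

$$W=\tfrac12\sum_{j\ge0}(\|\varepsilon_{[j]}\|-w_j)_+^2 .$$

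*For every $k>1/4$ and $C>0$, the MLRT attains the rate $\delta_n$ on $\mathcal F_k(C)$.*

The fit that produces these tests is also a rate optimal estimator. Testing and estimation therefore need not be smoothed separately.

**THEOREM 4.** *For the weights of Theorem 2 or Theorem 3, the maximum likelihood estimator $\hat\theta$ exists almost surely. For all $k>0$ and $C>0$,*

$$\sup_{\theta\in\mathcal F_k(C)\cap\Theta(w)}E_\theta\|\hat\theta-\theta\|^2=O(n^{-2k/(2k+1)}).$$

**2.3. *The exact constant.*** Define

$$\rho_n(k,C)=\Big\{\frac{2C^{1/(2k)}\log\log n}{A_kn^2}\Big\}^{k/(4k+1)},\qquad A_k=\frac{2k+1}{(4k+1)^{1+1/(2k)}}.$$

The following lower bound is known. For $C>0$, $0<k_1<k_2$ and $0<\eta<1$, every sequence of level $\alpha$ tests satisfies

$$\limsup_n\ \inf_{k_1\le k\le k_2}\beta_n\big(\mathcal F_k(C),(1-\eta)\rho_n(k,C)\big)\le\alpha .$$

See Ingster and Suslina (2003, Theorem 7.1), in the form given by Ji and Nussbaum (2012, Remark 2). A maximum likelihood ratio test reaches this boundary.

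**THEOREM 5.** *There is a compact, convex, symmetric set $\Theta^*$, lying between two balls of $B^{1/2}_{2,1}$ and not depending on $n$, $\alpha$, $k$ or $C$, whose MLRT satisfies*

$$\beta_n\big(\mathcal F_k(C),(1+\eta)\rho_n(k,C)\big)\to1$$

*for every $\eta>0$, uniformly for $(k,C)$ in compact subsets of $(1/4,\infty)\times(0,\infty)$.*

## 3. Testing in the presence of a nuisance function.

Suppose that we also observe an independent sequence $Y_i'=\theta_i'+n^{-1/2}\varepsilon_i'$. Take the parameter space $\{\|\theta\|_w+\|\theta'\|_w\le R\}$ and consider

$$H_{0u}:\theta=0\quad\longleftrightarrow\quad H_{1u}:\theta\ne0,$$

with $\theta'$ unknown. This is a white noise version, with orthogonal covariates, of the significance test in Section 3 of FZZ. Let $\lambda_{nu}$ be the maximum log-likelihood over the whole parameter space minus the maximum under $H_{0u}$.

**THEOREM 6.** *Fix $R'<R$. The following hold under $H_{0u}$, uniformly over $\|\theta'\|_w\le R'$.*

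(i) *For the weights of Theorem 2, $\frac{16}5\lambda_{nu}\overset a\sim\chi^2_{b_n}$ with $b_n=\frac25\log_2n$.*

(ii) *For the weights of Theorem 3, $\lambda_{nu}\to W$ in law.*

*In both cases the test that rejects when $\lambda_{nu}>q_n-R\sqrt n$ has level $\alpha$ for every $n$ and $\theta'$. It attains the rates of Theorems 2 and 3, respectively, uniformly over $\|\theta'\|_w\le R'$.*

Thus an unmodified maximum likelihood ratio can be adaptively optimal and have a limiting null law free of the nuisance function.

## 4. Lower bounds.

We return to the simple hypothesis $H_0$. All parameter spaces in this section are convex, contain 0 and have $m_n=E_0\lambda_n<\infty$. They need not be symmetric or bounded.

**4.1. *The price of the Wilks phenomenon.*** Here the parameter space may be a sieve $\Theta_n$ that depends on $n$. Examples are the subspaces of the Neyman test and smoothness balls with a tuned, nonrandom radius.

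**THEOREM 7.** (i) *Suppose that the likelihood ratio over $\Theta_n$ satisfies (1.4). Let $k>0$. If $\rho_n\to0$ and $\rho_n=o(\bar\rho_n(k))$, with $\bar\rho_n(k)$ as in (1.5), then the MLRT has*

$$\limsup\beta_n(\mathcal F_k,\rho_n)\le\alpha .$$

*In particular, it attains the rate $n^{-2k/(4k+1)}$ on $\mathcal F_k$ only if $b_n\asymp n^{2/(4k+1)}$.*

(ii) *Conversely, let $b_n\to\infty$ with $b_n\le n$. There are convex sieves for which $2\lambda_n\overset a\sim\chi^2_{b_n'}$ with $b_n'\asymp b_n$, and whose MLRT attains the rate $\bar\rho_n(k)(\log n)^3$ on $\mathcal F_k$ for every $k>0$.*

When $b_n=n^\gamma$, the bound is $\bar\rho_n(k)=n^{-\psi(k,\gamma)}$, where

$$\psi(k,\gamma)=\min\Big\{\frac12-\frac\gamma4,\ \frac{k(2+\gamma)}{4k+2}\Big\}.$$

The first expression decreases in $\gamma$ and the second increases. They meet at $\gamma=2/(4k+1)$. Hence

$$\psi(k,\gamma)\le\frac{2k}{4k+1},\quad\text{with equality only if }\gamma=\frac2{4k+1}.\tag{4.1}$$

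At every other smoothness, the Wilks law (1.4) costs a power of $n$.

**4.2. *Parameter spaces with a continuous likelihood.*** For a fixed parameter space, the same bound follows without any assumption on the null law.

CONDITION (A).

(A1) $m_n\to\infty$.

(A2) $E\sup\{\langle\varepsilon,\vartheta\rangle:\vartheta\in\Theta,\ \|\vartheta\|\le\delta\}\to0$ as $\delta\to0$.

Condition (A1) holds whenever $\Theta$ contains some $\mathcal F_k(C)$. Condition (A2) is what we mean by continuity of the likelihood at the null. It holds whenever Dudley's entropy integral converges, and so for Sobolev and Hölder balls of smoothness above 1/2.

**THEOREM 8.** *Let $\Theta$ be fixed and satisfy Condition (A). There are $\gamma\in[0,1/2]$ and a subsequence of sample sizes along which the MLRT satisfies*

$$\limsup\beta_n(\mathcal F_k,n^{-p})\le\alpha\qquad\text{for all }k>0\text{ and all }p>\psi(k,\gamma).$$

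*Consequently the MLRT attains a rate $n^{-2k/(4k+1)+o(1)}$ on $\mathcal F_k$ for at most one $k$, and for no $k<3/4$.*

REMARK 4.1. The proof uses (A2) only through $m_n=o(\sqrt n)$. Under (A1), a term of order $\sqrt n$, such as the one in Theorems 2 and 3, is therefore unavoidable for an adaptive test.

## 5. Discussion.

**5.1. *Other models.*** Our results concern the white noise model. The examples rely on a close match between the weights and the size of the noise in each block. Theorems 1–3 show that asymptotically equal weights can give tests with different rates. We have not treated random designs or heteroscedastic errors, where that match would have to be established again. The generalized likelihood ratio tests of FZZ do not need it.

**5.2. *Conclusions.*** Whether maximum likelihood gives a good nonparametric test depends on the set over which it is maximized. Under Condition (A), or over convex sieves satisfying (1.4), the test can be optimal at only one smoothness. At the critical smoothness 1/2 the likelihood is bounded but discontinuous, and a fixed constraint can give minimax rates, adaptive rates and the exact adaptive constant.

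## 6. Proofs.

Positive constants $K$ and $c$ may change from line to line, and $N$ denotes a standard normal variable. Put $u=\sqrt n\theta$, $y=u+\varepsilon$ and $t=R\sqrt n$. For each block define

$$a_j=\|y_{[j]}\|,\qquad s_j=\|u_{[j]}\|^2,\qquad \xi_j=a_j-w_j,$$

$$g_j=(2^j+s_j)^{1/2}-2^{j/2},\qquad \zeta_j=a_j-(2^j+s_j)^{1/2},\qquad \zeta_j^0=\|\varepsilon_{[j]}\|-2^{j/2}.$$

Then $a_j=2^{j/2}+g_j+\zeta_j$ and

$$s_j=2\cdot2^{j/2}g_j+g_j^2.\tag{6.1}$$

The $a_j$ are independent, and each is stochastically increasing in $s_j$.

Let $D\neq0$ be a diagonal matrix of finite rank with entries in $[0,1]$, and let $S=E\|Dy\|^2$. Then

$$E(\|Dy\|-S^{1/2})^2\le{\rm var}(\|Dy\|^2)/S\le4.\tag{6.2}$$

In particular $E\zeta_j^2\le4$. Hence $\sum2^{-j}\zeta_j^2<\infty$ and $a_j/w_j\to1$ almost surely.

**LEMMA 6.1.** *For all $x\ge0$ and $p\in\{2,4\}$,*

$$P(\zeta^0_j>x)\le e^{-x^2/2},\qquad |P(\zeta_j^0>x)-P(N>\sqrt2x)|\le K2^{-j/2},$$

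$$|E(\zeta_j^0-x)_+^p-E(N/\sqrt2-x)_+^p|\le K2^{-j/4}.$$

PROOF. The first bound is Gaussian concentration. With $d=2^j$, the event $\zeta^0_j>x$ is the event

$$(\|\varepsilon_{[j]}\|^2-d)/\sqrt{2d}>\sqrt2x+x^2/\sqrt{2d}.$$

The second bound follows from the Berry–Esseen theorem, since $x^2e^{-x^2}$ is bounded. By these two bounds, the tail probabilities at $z\ge0$ differ by at most $K2^{-j/4}e^{-z^2/4}$. Integration gives the third. □

For $\tau\ge0$, let

$$\Lambda(\tau)=\sup\Big\{\sum_j(x_j\xi_j-x_j^2/2):\ x_j\ge0,\ \sum_jw_jx_j\le\tau\Big\},$$

where only finitely many $x_j$ are nonzero. We call $\sum w_jx_j$ the cost of $x$. Put $h(\nu)=\sum_jw_j(\xi_j-\nu w_j)_+$.

**LEMMA 6.2.** *For the weights of Theorems 1–3, the following hold almost surely for all $\tau>0$.*

(a) *$\sup\{\langle y,v\rangle-\|v\|^2/2:\|v\|_w\le\tau\}=\tau+\Lambda(\tau)$. In particular, $\lambda_n=t+\Lambda(t)$.*

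(b) *For every $\nu\ge0$,*

$$\Lambda(\tau)\le\nu\tau+\tfrac12\sum_j(\xi_j-\nu w_j)_+^2.\tag{6.3}$$

(c) *The equation $h(\nu)=\tau$ has a unique root $\nu(\tau)>0$, at which (6.3) is an equality. The maximum likelihood estimator is given by*

$$\sqrt n\,\hat\theta_{[j]}=\{\xi_j-\nu(t)w_j\}_+\,y_{[j]}/a_j .$$

PROOF. (a) By truncation we may take $v$ finitely supported. Given $x_j=\|v_{[j]}\|$, the best $v_{[j]}$ is parallel to $y_{[j]}$. The objective is then

$$\sum w_jx_j+\sum(x_j\xi_j-x_j^2/2)\le\tau+\Lambda(\tau).$$

Conversely, suppose that $x$ has cost $\tau-b$. Put $x_l=b/w_l$ in an unused block $l$. This adds $ba_l/w_l-b^2/(2w_l^2)$ to the objective, which tends to $b$ as $l\to\infty$.

(b) If $x$ has cost at most $\tau$, then

$$\sum(x_j\xi_j-x_j^2/2)\le\nu\tau+\sum\{x_j(\xi_j-\nu w_j)-x_j^2/2\}.$$

Now maximize term by term.

(c) Since $\xi_j/w_j\to0$, the sum $h(\nu)$ has finitely many nonzero terms for $\nu>0$. On $(0,\infty)$ it is continuous, strictly decreasing where positive, and zero for large $\nu$.

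We claim that $h(0+)=\infty$. The measures $P_\theta$ are equivalent, so we may take $\theta=0$. By Lemma 6.1, for large $j$ the independent events $\{\zeta_j^0>\sqrt{\log(j+1)}+1/j\}$ have probabilities at least $c/(j\sqrt{\log j})$. Infinitely many of them therefore occur. On each we have $\xi_j>1/j$, which proves the claim.

Hence the root exists and is unique. The vector $x_j=(\xi_j-\nu(\tau)w_j)_+$ has cost exactly $\tau$ and gives equality in (6.3). It therefore attains the supremum in (a). The maximizer is unique by strict concavity. □

**PROOF OF THEOREM 1.** Put $d_j=2^{j/4}/2$. Then $\xi_j=d_j+g_j+\zeta_j$ and $2^{j/2}/2\le w_j\le2^{j/2}$. Let $\bar\nu$ solve the deterministic equation

$$\sum w_j(d_j-\bar\nu w_j)_+=t,$$

and put $\bar x_j=(d_j-\bar\nu w_j)_+$. Note that $\bar\nu\to0$. Let $J$ be the largest integer with $\bar\nu2^{J/4}\le1/4$. Then

$$d_j/2\le\bar x_j\le d_j\quad(j\le J),\qquad \bar\nu w_j\ge2d_j\quad(j>J+12).$$

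It follows that $t\asymp2^{3J/4}$, that is, $2^J\asymp n^{2/3}$. Define

$$\mu_n=t+\bar\nu t+\tfrac12\sum\bar x_j^2,\qquad\sigma_n^2=\tfrac12\sum\bar x_j^2 .$$

We have $\sigma_n\asymp\sum\bar x_j\asymp2^{J/4}\asymp n^{1/6}$. Substituting $\bar x$, which has cost exactly $t$, gives for every $\theta$

$$\lambda_n\ge\mu_n+\sum\bar x_jg_j+\sum\bar x_j\zeta_j.\tag{6.4}$$

(i) Existence follows from Lemma 6.2. Under $H_0$, apply (6.3) with $\nu=\bar\nu$. For $j\le J+12$ use the inequality

$$(a+z)_+^2\le a_+^2+2a_+z+z^2$$

with $a=d_j-\bar\nu w_j$ and $z=\zeta_j^0$. The remaining terms are at most $(\zeta_j^0-d_j)_+^2$, and these have summable expectations. Together with (6.4), this gives

$$\lambda_n=\mu_n+\sum\bar x_j\zeta_j^0+O_p(\log n).$$

The $\zeta_j^0$ are bounded in $L_2$ and tend in law to $N(0,1/2)$. They can thus be coupled with independent standard normal variables $N_j$ so that $E|\zeta_j^0-N_j/\sqrt2|\to0$. We have $\sum\bar x_j=O(\sigma_n)$, and $\bar x_j=o(\sigma_n)$ for each fixed $j$. Therefore

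$$\sum\bar x_j\zeta_j^0=\sum\bar x_jN_j/\sqrt2+o_p(\sigma_n),$$

which proves (i).

(ii) If $\theta\in\Theta(w)$, then $\sum_{j>J}s_j\le4t^22^{-J}\le K2^{J/2}$. Let $G=\max_{j\le J}2^{(j-J)/4}g_j$. By (6.1),

$$n\|\theta\|^2\le K2^{J/2}+\sum_{j\le J}\{2G2^{(J+j)/4}+G^22^{(J-j)/2}\}\le K(1+G^2)n^{1/3}.$$

Thus $G\to\infty$ uniformly over $\|\theta\|\ge c_nn^{-1/3}$. In (6.4) we have $\sum\bar x_jg_j\ge cG\sigma_n$ and $E|\sum\bar x_j\zeta_j|\le K\sigma_n$. Since $q_n=\mu_n+O(\sigma_n)$, the power tends to one uniformly.

(iii) Let $\theta_i=\pm\rho_n2^{-J/2}$ with independent random signs on block $J$, and $\theta_i=0$ elsewhere. Then $\|\theta\|=\rho_n$, and $\theta\in\Theta(w)$ for large $n$. Under $H_0$, the likelihood ratio of the mixture has second moment

$$\{\cosh(n\rho_n^22^{-J})\}^{2^J}\le\exp(n^2\rho_n^42^{-J})\to1 .$$

The total variation distance between the mixture and the null therefore tends to zero. □

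**PROOF OF THEOREMS 2 AND 3.** For use in Theorem 6, we prove the assertions for $\Lambda(\tau_n)$, where $\tau_n$ is any deterministic sequence in $[t/\log n,\,t]$. The theorems are the case $\tau_n=t$.

*Null law in Theorem 2.* Here $\xi_j=\zeta_j^0$. Let

$$L=\lfloor2\log_2\tau_n\rfloor=\log_2n+O(\log\log n),\qquad L'=L-\lceil\log L\rceil .$$

By (6.3) with $\nu=1/\tau_n$ and the tail bound of Lemma 6.1,

$$\Lambda(\tau_n)\le\tfrac12\sum_{j\le L}(\zeta_j^0)_+^2+O_p(1).$$

The choice $x_j=(\zeta_j^0)_+$ for $j\le L'$ has expected cost $O(2^{L'/2})=o(\tau_n)$. It is therefore feasible with probability tending to one. Hence

$$4\Lambda(\tau_n)=\sum_{j\le L}2(\zeta_j^0)_+^2+O_p(\log L).$$

By Lemma 6.1, the independent summands have means $1/2+O(2^{-j/4})$, variances $5/4+O(2^{-j/4})$ and bounded third moments. By Lyapunov's theorem, $\frac{16}5\Lambda(\tau_n)$ is asymptotically normal with mean $2L/5$ and variance $4L/5$. This is the stated law. It also gives

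$$q_n-t=\tfrac18\log_2n+O(\sqrt{\log n}).$$

*Null law in Theorem 3.* Under $H_0$ we have $\Lambda(\tau)\uparrow W$ as $\tau\to\infty$. For $x>0$, $E(N/\sqrt2-x)_+^2\le Kx^{-3}e^{-x^2}$. Lemma 6.1 then gives

$$EW\le K+K\sum_{j\ge1}(j+1)^{-1}\{\log(j+1)\}^{-3/2}<\infty .$$

In particular $q_n-t=O(1)$.

*Power.* Let $\ell_n=(\log n)^{1/4}$ for Theorem 2 and $\ell_n=(\log\log n)^{1/2}$ for Theorem 3. The claimed rate is $\rho_n=(\ell_n/n)^{2k/(4k+1)}$. Choose $J$ with $2^J\le\rho_n^{-1/k}<2^{J+1}$, so that $n\rho_n^2\asymp\ell_n2^{J/2}$.

Take any sequence of alternatives in $\mathcal F_k(C)$ with $\|\theta\|/\rho_n\to\infty$. Let $G=\max_{j\le J}g_j$ be attained at $j^*$. By (6.1),

$$n\|\theta\|^2\le Cn\rho_n^2+K2^{J/2}G+(J+1)G^2 .$$

It follows that $G/\ell_n\to\infty$. Choose $g\le\min(G,\log n)$ with $g/\ell_n\to\infty$. Since $k>1/4$, the choice $x_{j^*}=g$ costs $O(n^{1/(4k+1)}\log n)=o(\tau_n)$. Its contribution to $\Lambda(\tau_n)$ is at least

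$$g\{G+\zeta_{j^*}-\sqrt{\log(J+1)}\}-g^2/2\ge g^2\{1/2-o_p(1)\}.$$

This tends to infinity, which proves Theorem 3.

For Theorem 2, use the stochastic ordering to construct a sequence $(\tilde\zeta_j)$ with the law of $(\zeta_j^0)$ such that $\xi_j\ge\tilde\zeta_j$. In addition to $x_{j^*}=g$, take $x_j=(\tilde\zeta_j)_+$ for $j\le L'$, $j\ne j^*$. The total cost is $o_p(\tau_n)$, and so

$$\Lambda(\tau_n)\ge\tfrac18\log_2n-O_p(\sqrt{\log n})+g^2\{1/2-o_p(1)\}.$$

Since $g^2/\sqrt{\log n}\to\infty$, this exceeds $q_n-t$ with probability tending to one. □

**PROOF OF THEOREM 4.** Existence follows from Lemma 6.2. Since $w_j\ge2^{j/2}$,

$$\xi_j\le\|u_{[j]}\|+\zeta_j^0.\tag{6.5}$$

Let $\nu_0=\sup_j(\zeta_j^0)_+/w_j$. Then $E\nu_0^2\le\sum_j4\cdot2^{-j}=8$. For $\theta\in\Theta(w)$, (6.5) gives $h(\nu_0)\le\|u\|_w\le t$, so $\nu(t)\le\nu_0$.

Write $\hat u=\sqrt n\hat\theta$. Lemma 6.2(c), (6.5) and the constraint $\|\hat u\|_w\le t$ give the two bounds

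$$\|\hat u_{[j]}-u_{[j]}\|\le\|\varepsilon_{[j]}\|+(1+\nu_0)w_j,$$

$$\|\hat u_{[j]}-u_{[j]}\|\le2\|u_{[j]}\|+\min\{(\zeta_j^0)_+,\,t/w_j\}.$$

Use the first for $j\le J$ and the second for $j>J$. For $\theta\in\mathcal F_k(C)\cap\Theta(w)$ this yields

$$nE\|\hat\theta-\theta\|^2\le K(2^J+n2^{-2kJ}+\log n).$$

Take $2^J\asymp n^{1/(2k+1)}$. □

**PROOF OF THEOREM 5.** *Construction.* For $l\ge1$ put $p_l=\lceil\log(l+2)\rceil$ and $z_l=\log(l+2)+5\log p_l$. At level $l$, take the $p_l^3$ pairs $\iota=(M,\kappa)$ with

$$M=2^l(1+a/p_l),\quad a=0,\dots,p_l-1,\qquad \kappa=1/4+b/p_l,\quad b=1,\dots,p_l^2 .$$

Let $D_\iota$ be diagonal with entries $\{1-(i/M)^{2\kappa}\}_+^{1/2}$, and define $w_\iota>0$ by

$$w_\iota^2={\rm tr}D_\iota^2+2(z_l\,{\rm tr}D_\iota^4)^{1/2}+2z_l .$$

Let $\Theta^*$ be the closed convex hull of all the ellipsoids $\{D_\iota x:\|x\|\le R/w_\iota\}$.

The entries of $D_\iota^2$ are at least $1-2^{-1/2}$ for $i\le M/2$, and vanish for $i\ge M$. Hence $w_\iota\asymp M^{1/2}$ uniformly. By the Cauchy–Schwarz inequality, every ellipsoid lies in the Besov ball $\{\sum2^{j/2}\|\vartheta_{[j]}\|\le KR\}$. Conversely, a vector supported on block $j$ with norm at most $cR2^{-j/2}$ lies in an ellipsoid with $M=2^{j+2}$. Thus $\Theta^*$ lies between two Besov balls, and it is compact.

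*Critical value.* Lemma 1 of Laurent and Massart (2000) states that for finitely many $v_i\ge0$ and $z>0$,

$$P\Big\{\sum v_i(\varepsilon_i^2-1)\ge2\Big(z\sum v_i^2\Big)^{1/2}+2z\max v_i\Big\}\le e^{-z}.$$

Hence $P(\|D_\iota\varepsilon\|>w_\iota)\le e^{-z_l}$. Since $\sum p_l^3e^{-z_l}<\infty$, almost surely only finitely many of these events occur. Let $I$ be a random integer beyond the supports of the corresponding matrices $D_\iota$.

Let $v$ be $\sqrt n$ times a point of the convex hull of the ellipsoids. Then $\sum_{i>I}\varepsilon_iv_i\le t$. Under $H_0$, therefore,

$$\lambda_n\le t+\tfrac12\sum_{i\le I}\varepsilon_i^2 .$$

As $I$ does not depend on $n$, we obtain $q_n\le t+O(1)$.

*Power.* Suppose that $w_\iota\le t$. For any $\iota'$, the point

$$v=\frac{D_\iota^2y}{\|D_\iota y\|}+\frac{t-w_\iota}{w_{\iota'}}\,\frac{D_{\iota'}^2y}{\|D_{\iota'}y\|}$$

belongs to $\sqrt n\,\Theta^*$. Let the level of $\iota'$ tend to infinity. The second term then tends to zero in norm, and $\|D_{\iota'}y\|/w_{\iota'}\to1$ in probability by (6.2). Hence, almost surely,

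$$\lambda_n\ge t+\|D_\iota y\|-w_\iota-1/2.\tag{6.6}$$

Write $\rho=\rho_n(k,C)$ and $M_*=\{(4k+1)C/\rho^2\}^{1/(2k)}$. The definition of $\rho$ is equivalent to

$$n^2\rho^4=2\,\frac{4k+1}{2k+1}\,M_*\log\log n.\tag{6.7}$$

Choose $\iota=(M,\kappa)$ with $M\ge M_*$, $M/M_*\to1$, $\kappa\ge k$ and $\kappa-k\to0$. Uniformly on the compact set of $(k,C)$,

$$z_l\sim\log\log n,\qquad{\rm tr}D_\iota^4\sim\frac{8k^2M_*}{(2k+1)(4k+1)},\qquad w_\iota=o(t).$$

The last relation uses $k>1/4$. The $i$th entry of $D_\iota^2$ is at least $1-(i/M_*)^{2k}$. So if $\theta\in\mathcal F_k(C)$ and $\|\theta\|\ge(1+\eta)\rho$, then by (6.7)

$$\begin{aligned}\|D_\iota u\|^2&\ge n(\|\theta\|^2-CM_*^{-2k})\ge(1+\eta)^2\frac{4k}{4k+1}\,n\rho^2\\&=\{(1+\eta)^2+o(1)\}\,2(z_l\,{\rm tr}D_\iota^4)^{1/2}.\end{aligned}$$

Consequently $({\rm tr}D_\iota^2+\|D_\iota u\|^2)^{1/2}-w_\iota\ge c\,z_l^{1/2}\to\infty$. By (6.2) and (6.6), $\lambda_n-t\to\infty$ in probability, uniformly. □

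**PROOF OF THEOREM 6.** Let $\Lambda'$, $h'$ and $\nu'$ refer to the second sequence. Dividing the radius between the two functions and applying Lemma 6.2(a), we get

$$\lambda_{nu}=\sup_{0\le\tau\le t}\{\Lambda(\tau)+\Lambda'(t-\tau)\}-\Lambda'(t)\le\Lambda(t).$$

This proves the assertion about the level.

Put $\tau_n=t/\log n$ and $\nu_n=\sqrt{\log n}/t$. By (6.5), $h'(\nu_n)\le R'\sqrt n+V_n$, where $V_n$ has the law of $\sum w_j(\zeta_j^0-\nu_nw_j)_+$. Lemma 6.1 gives

$$EV_n\le K\sum_j2^{j/2}\exp(-\nu_n^22^j/2)\le K/\nu_n=o(t).$$

Thus $\nu'(t-\tau_n)\le\nu_n$ with probability tending to one, uniformly over $\|\theta'\|_w\le R'$. By Lemma 6.2(b) and (c),

$$\Lambda'(t)\le\Lambda'(t-\tau_n)+\tau_n\nu'(t-\tau_n).$$

Therefore, with probability tending to one uniformly in $\theta$ and in these $\theta'$,

$$\Lambda(\tau_n)-(\log n)^{-1/2}\le\lambda_{nu}\le\Lambda(t).$$

The null laws and the power were established for both $\Lambda(\tau_n)$ and $\Lambda(t)$ in the proof of Theorems 2 and 3. The theorem follows. □

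The next two lemmas are used for the results of Section 4.

**LEMMA 6.3.** *Let $S\subset\ell_2$ be convex with $0\in S$, and let $F(y)=\sup_{x\in S}\{\langle y,x\rangle-\|x\|^2/2\}$. Suppose that $m=EF(\varepsilon)\in(0,\infty)$. Let $\sigma^2={\rm var}F(\varepsilon)$, and let $m'$ be the mean when $S$ is replaced by $2S$.*

(a) *$m'\le2m$ and $(2m-m')^2/(4m)\le\sigma^2\le2m$.*

(b) *$\sup_z|P\{F(\varepsilon)\le m+\sigma z\}-P(N\le z)|\le7(m+1)^{1/2}/\sigma^2$.*

(c) *There is a unit vector $v$, supported on the first two coordinates, such that $E|F(\varepsilon+av)-F(\varepsilon)|\le a+a^2/2$ for all $a\ge0$.*

(d) *Let $u$ be independent of $\varepsilon$, with finitely many nonzero coordinates, equal to $\pm a$ with independent random signs. Then*

$$E|F(\varepsilon+u)-F(\varepsilon)|\le2a^2m+(2a^2m)^{1/2}.$$

PROOF. First let $S$ be the convex hull of finitely many points, one of which is 0. Then $F$ is a convex function of finitely many Gaussian coordinates. Its gradient is the projection $\hat x$ of $y$ onto $S$. Its Hessian $H$ exists almost everywhere and satisfies $0\preceq H\preceq I$. Because $0\in S$,

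$$\|\hat x\|^2\le2F(y),\qquad F(by)\le b^2F(y)\quad(b\ge1).\tag{6.8}$$

(a) Let $Q=E\|\hat x\|^2$, so that $Q\le2m$. Poincaré's inequality gives $\sigma^2\le Q$. The objective at $2x$ is twice the objective at $x$, minus $\|x\|^2$. Hence $2m-Q\le m'\le2m$.

Let $f_l$ be the squared norm of the Hermite component of $F$ of degree $l$. Then

$$\sigma^2=\sum_{l\ge1}f_l,\qquad Q=\sum lf_l,\qquad E\,{\rm tr}H^2=\sum l(l-1)f_l .$$

Integration by parts gives

$$E\,{\rm tr}H^2\le E\,{\rm tr}H=E\langle\varepsilon,\hat x\rangle=m+Q/2\le2m.$$

By the Cauchy–Schwarz inequality, $Q^2\le\sigma^2\sum l^2f_l\le4m\sigma^2$. This proves (a).

(b) Theorem 2.2 of Chatterjee (2009) applies to a $C^2$ function $F$ of a standard normal vector with finite fourth moment. It bounds the total variation distance to the normal law with the same mean and variance by

$$2\sqrt5\,(E\|\nabla F\|^4)^{1/4}(E\|\nabla^2F\|_{\rm op}^4)^{1/4}/\sigma^2 .$$

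It extends to our $F$ by mollification, with the Hessian factor bounded by 1. Finally, $E\|\hat x\|^4\le4EF^2\le4(m+1)^2$.

(c) The remainder $\Delta=F(\varepsilon+u)-F(\varepsilon)-\langle\hat x(\varepsilon),u\rangle$ lies in $[0,\|u\|^2/2]$. For fixed $u$, the linear term has mean $E\{F(\varepsilon)\langle\varepsilon,u\rangle\}$. Its variance is at most $\|u\|^2$, by Poincaré's inequality. Thus

$$E|F(\varepsilon+u)-F(\varepsilon)|\le\|u\|^2/2+\|u\|+|E\{F(\varepsilon)\langle\varepsilon,u\rangle\}|.\tag{6.9}$$

The last expectation is linear in $u$, so it vanishes in some direction in the plane of the first two coordinates.

(d) Let $\varepsilon'$ be an independent copy of $\varepsilon$. We can realize $u$ as the conditional expectation of $a(\pi/2)^{1/2}\varepsilon'$ given the signs of finitely many coordinates. By Jensen's inequality and (6.8),

$$EF(\varepsilon+u)\le EF\{(1+\pi a^2/2)^{1/2}\varepsilon\}\le(1+2a^2)m .$$

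The linear term now has mean zero, so $E\Delta\le2a^2m$. The second moment of the linear term is at most $a^2Q\le2a^2m$. This proves (d).

For general $S$, take the convex hulls of 0 and the first $p$ points of a dense sequence. The corresponding functions $F_p$ increase to $F$. By (a), $EF_p^2\le m^2+2m$, so the convergence also holds in $L_2$. Therefore (a) and (b) pass to the limit. So do (6.9) and (d), by Fatou's lemma, and (c) again follows from (6.9). □

**LEMMA 6.4.** *Let $\Theta_n$ be convex sets containing 0, with $m_n=E_0\lambda_n<\infty$. Suppose that along a sequence of sample sizes, $(\lambda_n-\mu_n)/\sigma_n\to N(0,1)$ under $H_0$ for some $\mu_n$ and $\sigma_n\to\infty$. If $\rho_n\to0$ and*

$$\min\{n\rho_n^2,\ m_nn\rho_n^{2+1/k}\}=o(\sigma_n),$$

*then the MLRT has $\limsup\beta_n(\mathcal F_k,\rho_n)\le\alpha$ along that sequence.*

PROOF. Apply Lemma 6.3 with $S=\sqrt n\,\Theta_n$.

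If the first term of the minimum is the smaller, take $\theta=\rho_nv$, with $v$ from part (c). Otherwise let $M=\lfloor\rho_n^{-1/k}\rfloor$, and take $\theta_i=\pm\rho_nM^{-1/2}$ with random signs for $i\le M$ and $\theta_i=0$ for $i>M$. Part (d) then applies with $a^2\le2n\rho_n^{2+1/k}$.

In both cases $\|\theta\|=\rho_n$, and $\theta\in\mathcal F_k$ for large $n$. Adding the signal changes $\lambda_n$ by $o(\sigma_n)$ in $L_1$. The standardized statistic therefore has the same limit as under $H_0$, and the average power tends to $\alpha$. □

**PROOF OF THEOREM 7.** (i) By (1.4), the normal limit in Lemma 6.4 holds with $\sigma_n\asymp b_n^{1/2}$. Also $r\lambda_n/b_n\to1$ in probability, while ${\rm var}_0\lambda_n\le2m_n$. Chebyshev's inequality then gives $m_n=O(b_n)$. The condition of Lemma 6.4 therefore follows from $\rho_n=o(\bar\rho_n(k))$.

If $b_nn^{-2/(4k+1)}$ tends to 0 or to $\infty$ along a subsequence, then $\bar\rho_n(k)n^{2k/(4k+1)}\to\infty$ along it. This gives the last assertion.

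(ii) Choose $j_0$ so that $M=2^{j_0+1}-1\asymp b_n$. Let

$$\Theta_n=\{\vartheta:\sqrt n\|\vartheta_{[j]}\|\le R_j\text{ for all }j>j_0\},\qquad R_j=M2^{-j/2}j^{-2}.$$

Then

$$\lambda_n=\tfrac12\sum_{j\le j_0}a_j^2+\sum_{j>j_0}H_j(a_j),\qquad H_j(a)=R_ja-\tfrac12R_j^2+\tfrac12(R_j-a)_+^2 .$$

On $[0,\infty)$, the function $H_j$ is nondecreasing and $R_j$-Lipschitz, and $H_j(0)=0$. Under every $\theta$, the second sum therefore has variance at most $4\sum R_j^2=o(M)$. Its null mean is at most $\sum R_j2^{j/2}=o(M)$. Hence $2\lambda_n\overset a\sim\chi^2_{b_n'}$ with $b_n'=2E_0\lambda_n\sim M$.

Let $B=E_\theta\lambda_n-E_0\lambda_n$. Every block contributes a nonnegative amount to $B$. A block $j\le j_0$ contributes $s_j/2$. A block $j>j_0$ contributes at least $R_j(g_j-4)-2$, by (6.2) and because $R_j\le2^{j/2}$. Moreover ${\rm var}_\theta\lambda_n\le M+2B$ for large $n$. By Chebyshev's inequality, it suffices to show that $B/\sqrt M\to\infty$ uniformly.

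Write $\rho=\bar\rho_n(k)$ and choose $J$ with $2^J\le\rho^{-1/k}<2^{J+1}$. Then $J=O(\log n)$. If $\theta\in\mathcal F_k$ and $\|\theta\|\ge\rho(\log n)^3$, some $j\le J$ has $s_j\ge cn\rho^2(\log n)^5$.

If $j\le j_0$, the conclusion follows from $n\rho^2\ge b_n^{1/2}$. If $j>j_0$, use $n\rho^2\ge\rho^{-1/k}b_n^{-1/2}$ to get

$$x:=s_j2^{-j}\ge cM^{-1/2}(\log n)^5.$$

Since $g_j\ge2^{j/2}\min(x,\sqrt x)/3$, we obtain

$$R_jg_j\ge c\sqrt M(\log n)^{5/2}/j^2\ge c\sqrt{M\log n}.$$

As $R_j\le\sqrt M$, the conclusion follows in this case too. □

**PROOF OF THEOREM 8.** Let $T_\delta$ be the supremum in (A2). For small $\delta$ it has a finite second moment, by Gaussian concentration. By convexity, $\langle\varepsilon,\vartheta\rangle\le\|\vartheta\|T_\delta/\delta$ when $\vartheta\in\Theta$ and $\|\vartheta\|>\delta$. Under $H_0$ this gives

$$\lambda_n\le\sqrt n\,T_\delta+T_\delta^2/(2\delta^2).$$

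Thus (A2) implies $m_n=o(\sqrt n)$.

Put $e_i=1-m_{4^{i+1}}/(2m_{4^i})$. Replacing $n$ by $4n$ doubles the set $\sqrt n\,\Theta$. Hence $0\le e_i\le1/2$, by monotonicity and Lemma 6.3(a). Furthermore,

$$m_1\prod_{l<i}(1-e_l)=2^{-i}m_{4^i}\to0 ,$$

so $\sum e_i=\infty$.

We claim that $e_i\ge(\log m_{4^i})^{-2}$ for infinitely many $i$. If not, then $e_i\to0$ by (A1). In that case $m_{4^i}$ grows geometrically, so $e_i=O(i^{-2})$, which contradicts $\sum e_i=\infty$.

Along these sample sizes $n=4^i$, Lemma 6.3(a) gives

$$m_n(\log m_n)^{-4}\le\sigma_n^2:={\rm var}_0\lambda_n\le2m_n .$$

By Lemma 6.3(b), $(\lambda_n-m_n)/\sigma_n\to N(0,1)$. Pass to a further subsequence on which $\log m_n/\log n\to\gamma\in[0,1/2]$. Then $\sigma_n=n^{\gamma/2+o(1)}$.

If $p>\psi(k,\gamma)$, then either $1-2p<\gamma/2$ or $\gamma+1-p(2+1/k)<\gamma/2$. Lemma 6.4 therefore applies with $\rho_n=n^{-p}$. The last assertion follows from (4.1), since $2/(4k+1)>1/2$ when $k<3/4$. □

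## REFERENCES

BARTLETT, P. L., LONG, P. M., LUGOSI, G. and TSIGLER, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA* **117** 30063–30070.

CAVALIER, L. and TSYBAKOV, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10** 247–282.

CHATTERJEE, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143** 1–40.

DONOHO, D. L. and JOHNSTONE, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90** 1200–1224.

DUDLEY, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1** 290–330.

ERMAKOV, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35** 667–679.

FAN, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *J. Amer. Statist. Assoc.* **91** 674–688.

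FAN, J., ZHANG, C. and ZHANG, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29** 153–193.

HAN, Q., SEN, B. and SHEN, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Ann. Statist.* **50** 376–406.

HOUDRÉ, C. and KAGAN, A. (1995). Variance inequalities for functions of Gaussian variables. *J. Theoret. Probab.* **8** 23–30.

INGSTER, YU. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* **2** 85–114, 171–189, 249–268.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

ITÔ, K. and NISIO, M. (1968). On the oscillation functions of Gaussian processes. *Math. Scand.* **22** 209–223.

JI, P. and NUSSBAUM, M. (2012). Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.

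KUR, G. and RAKHLIN, A. (2021). On the minimal error of empirical risk minimization. arXiv:2102.12066.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

SPOKOINY, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24** 2477–2498.

WEI, Y., WAINWRIGHT, M. J. and GUNTUBOYINA, A. (2019). The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. *Ann. Statist.* **47** 994–1024.

YUAN, M. and LIN, Y. (2006). Model selection and estimation in regression with grouped variables. *J. Roy. Statist. Soc. Ser. B* **68** 49–67.

ZHOU, L., SUTHERLAND, D. J. and SREBRO, N. (2020). On uniform convergence and low-norm interpolation learning. *Adv. Neural Inf. Process. Syst.* **33**.
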